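# The Price of Learning the Reward Baseline in Gradient-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant reward baseline leaves a policy-gradient estimate unbiased in every environment, and without discounting the best constant over a long run is the average reward. In practice this constant is unknown, and is learned from the run on which the gradient is being estimated. We determine what that costs. With a discount factor of one, the running average used by the GARB algorithm cancels the gradient, and the mean of the estimate tends to zero. A reweighting removes the bias exactly, but the variance over a run of length $t$ then grows as $\log t$, whereas it stays bounded if the average reward is known. We prove that no estimator of any form can avoid the logarithm unless its worst-case bias is of larger order than $\sqrt{\log t}$. For ergodic Markov decision processes we find the entire bias-variance trade-off, with exact constants, and show that soft thresholding attains it.

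## 1 INTRODUCTION

Likelihood ratio methods such as REINFORCE (Williams, 1992) and GPOMDP (Baxter and Bartlett, 2001) estimate the gradient of expected reward without a model of the environment. Without discounting they are exactly unbiased for the finite-horizon gradient in every partially observable Markov decision process (POMDP), but their variance typically grows linearly with the length of the run. Subtracting a constant from the reward preserves unbiasedness. (Weaver and Tao, 2001) identified the long-term average reward $\bar r$ as the best constant, in the limit where first the discount factor $\gamma$ tends to one and then the run length $t$ tends to infinity.

Since $\bar r$ is unknown, their GARB algorithm substitutes the running average of the rewards, on the grounds that this average eventually behaves like a constant. However, the running average depends on the same actions as the eligibility trace which it multiplies. We ask whether the optimal baseline can be learned from a single run while keeping both of its advantages, zero bias and bounded variance. We show that it cannot, and we compute the best possible compromise.

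Earlier analyses take the baseline as given, or obtain it from other data. (Greensmith et al., 2004) study the variance for given constant and state-dependent baselines. (Glynn and Olvera-Cravioto, 2019) show that the undiscounted estimator has a limiting distribution of finite variance when it is centred at the exact value of $\bar r$. With several independent runs, each can take its baseline from the others (Kool et al., 2019), and including its own return merely rescales the estimate; see (Han and Hu, 2026). The closest lower bound is the Cramér–Rao bound of (Huang and Jiang, 2020). It follows (Jiang and Li, 2016) in using tree-structured environments, and it is attained when exact value functions and their gradients are supplied. A bound of that kind concerns one environment at a time, and in our setting it stays bounded as $t\to\infty$. We show that the variance which can be achieved throughout a neighbourhood of that environment is larger by an unbounded factor.

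We use several ideas from statistics. The logarithm is an accumulated prediction error of the kind studied by (Rissanen, 1984). Our lower bound starts from the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The thresholding rule is the limited translation rule of (Efron and Morris, 1971); see also (Bickel, 1984). General inequalities between bias and variance appear in (Derumigny and Schmidt-Hieber, 2023). We know of no earlier result giving the logarithmic law, or an exact trade-off, for policy gradients.

## 2 BACKGROUND

### 2.1 THE ESTIMATION PROBLEM

Fix finite sets of observations, actions and reward values, the last contained in $[0,1]$. Fix also a differentiable policy $\mu(a|x,\theta)>0$ and a parameter value $\theta$. We take $\theta$ to be scalar. For a vector parameter, our results apply to each coordinate.

A POMDP has a finite set of states, a start state $W_1$, and a transition kernel $P(w'|w,a)$. At time $s$ the agent observes $X_s=o(W_s)$, draws $A_s$ from $\mu(\cdot|X_s,\theta)$, and receives $R_s=\rho(W_{s+1})$. Observation and reward noise can be absorbed into the state. The POMDP is an *MDP* if $o$ is one-to-one. Write $\mathcal F_s$ for the history $(W_1,A_1,\dots,A_s,W_{s+1})$, and put

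$$\zeta_s=\frac{\nabla\mu}{\mu}(A_s|X_s,\theta),\qquad Z_s=\sum_{j\le s}\zeta_j,\qquad J_t=\mathbf E\Big[\frac1t\sum_{s\le t}R_s\Big].$$

The scores $\zeta_s$ are bounded, and $\mathbf E[\zeta_s|\mathcal F_{s-1}]=0$. For every constant $b$ and every POMDP,

$$G_t(b):=\frac1t\sum_{s\le t}(R_s-b)Z_s\quad\text{has mean }\nabla J_t. \tag{1}$$

An *estimator* $\hat G_t$ is any function of the record $(X_s,A_s,R_s)_{s\le t}$. It may depend on $t$ and on the policy. Its *worst-case bias* is

$$\beta(\hat G_t):=\sup\big|\mathbf E[\hat G_t]-\nabla J_t\big|,$$

where the supremum is over all POMDPs. Thus $\beta=0$ is the sense in which a constant baseline is unbiased.

We measure variance on *ergodic* POMDPs, whose state chain is irreducible and aperiodic. For these, $\nabla J_t\to\nabla\bar r$. Let $\mathbf E_\pi$ denote expectation in the steady state. Let $h$ be the differential value function, normalized by $\mathbf E_\pi[h]=0$, and let

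$$Q(w,a)=\sum_{w'}P(w'|w,a)\big(\rho(w')-\bar r+h(w')\big),$$

so that $h(w)=\sum_a\mu(a|o(w),\theta)Q(w,a)$. Define the *advantage* and the *innovation* by

$$\alpha(w,a)=Q(w,a)-h(w),\qquad e(w,a,w')=\rho(w')-\bar r+h(w')-Q(w,a).$$

Writing $\alpha_s,e_s$ for their values at step $s$, we have

$$R_s-\bar r=e_s+\alpha_s+h(W_s)-h(W_{s+1}). \tag{2}$$

Here $\mathbf E[\alpha_s|\mathcal F_{s-1}]=0$ and $\mathbf E[e_s|\mathcal F_{s-1},A_s]=0$. Three constants will appear:

$$F=\mathbf E_\pi[\zeta^2],\qquad \sigma_e^2=\mathbf E_\pi[e^2],\qquad \sigma^2=\mathbf E_\pi[(e+\alpha)^2].$$

The last is the asymptotic variance of the rewards, and $\sigma_e^2\le\sigma^2$ is the part of it due to the environment.

A *neighbourhood* of $P$ consists of nearby kernels with the same support, the rest of the POMDP being held fixed. In a small neighbourhood the chain mixes geometrically at a uniform rate, and $\bar r,h,\alpha,e$ are smooth functions of the kernel. All constants $C$ and all $O(\cdot)$ terms below are uniform over such a neighbourhood. We write $\|\cdot\|$ for the $L^2$ norm.

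### 2.2 THE RUNNING AVERAGE AS A BASELINE

Let $B_s=\frac1s\sum_{i\le s}R_i$, with $B_0=0$, and let $Z_s^\gamma=\sum_{j\le s}\gamma^{s-j}\zeta_j$. GARB returns $\frac1t\sum_{s\le t}(R_s-B_s)Z_s^\gamma$. Its mean depends on how many trace lengths fit into the run.

**Proposition 1.** *In an ergodic POMDP, let $t\to\infty$ with $(1-\gamma)t\to c\in[0,\infty)$. The mean of the GARB estimate tends to $\chi(c)\nabla\bar r$, where*

$$\chi(c)=1-\int_0^1\frac{1-e^{-cx}}{cx}\,dx,\qquad\chi(0)=0.$$

*Proof.* Put $k(j,n)=\mathbf E[\zeta_jR_{j+n}]$, which vanishes for $n<0$. Since $\zeta_j$ has mean zero, geometric mixing gives $|k(j,n)|\le C\varrho^n$ for some $\varrho<1$. As $j\to\infty$, $k(j,n)$ tends to a steady-state value $k(n)$, and $\sum_{n\ge0}k(n)=\nabla\bar r$ (Baxter and Bartlett, 2001).

Let $s/t\to x\in(0,1]$. By dominated convergence, $\mathbf E[R_sZ_s^\gamma]=\sum_{n<s}\gamma^nk(s-n,n)\to\nabla\bar r$. Also,

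$$\mathbf E[B_sZ_s^\gamma]=\frac1s\sum_{j\le s}\gamma^{s-j}\sum_{n=0}^{s-j}k(j,n).$$

The inner sum is bounded, and tends to $\nabla\bar r$ when $j$ and $s-j$ are both large. The whole expression therefore tends to $\nabla\bar r\,(1-e^{-cx})/(cx)$, with the fraction read as 1 if $c=0$. Averaging over $s$ gives the result. ∎

We have $\chi(1)\approx0.20$, $\chi(10)\approx0.71$ and $\chi(100)\approx0.95$. The running average is thus harmless when the run is much longer than the trace. In the order of limits for which $\bar r$ was found to be optimal, it removes the whole gradient.

## 3 THE PRICE OF A LEARNED BASELINE

For a Gaussian variable $\xi$ with mean zero and variance $v$, define

$$\mathcal V(v,\lambda):=\mathbf E\big[(|\xi|-\lambda)_+^2\big].$$

Note that $\mathcal V(v,0)=v$, and that for $v>0$ this function is positive and decreases to zero as $\lambda\to\infty$.

**Theorem 1.** *Fix $\lambda\ge0$.*

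*(a) Let $\hat G_t$ be any estimators with $\beta(\hat G_t)\le(\lambda+o(1))\sqrt{\log t}$. For every ergodic POMDP and every neighbourhood $\mathcal N$ of its kernel,*

$$\liminf_{t\to\infty}\ \sup_{P'\in\mathcal N}\frac{Var_{P'}[\hat G_t]}{\log t}\ \ge\ \mathcal V(F\sigma_e^2,\lambda).$$

*(b) There is one sequence of estimators with $\beta(\hat G_t)\le\lambda\sqrt{\log t}$ such that $Var[\hat G_t]/\log t\to\mathcal V(F\sigma_e^2,\lambda)$ in every ergodic MDP.*

*(c) There is one sequence of estimators with $\beta(\hat G_t)\le\lambda\sqrt{\log t}$ such that $Var[\hat G_t]/\log t\to\mathcal V(F\sigma^2,\lambda)$ in every ergodic POMDP.*

*Part (a) also holds along any subsequence of run lengths. The convergence in (b) and (c) is locally uniform in the kernel.*

Suppose that $F\sigma_e^2>0$. Taking $\lambda=0$, the least variance of an unbiased estimator is of order $\log t$, and near an MDP it is $(F\sigma_e^2+o(1))\log t$. A variance of $o(\log t)$ throughout a neighbourhood is possible exactly when the permitted bias, divided by $\sqrt{\log t}$, tends to infinity. The neighbourhood in (a) is needed, since an estimator which has $\bar r$ built into it has bounded variance at $P$ itself.

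For exactly unbiased estimators, the logarithm remains even if unbiasedness is demanded only in rapidly mixing environments. Modify any POMDP so that each step returns, unannounced, to the start state with probability $\epsilon$. The bias of an estimator is a polynomial in $\epsilon$. If it vanishes for all $\epsilon\in[\frac12,1]$, then it also vanishes at $\epsilon=0$.

The remainder of this section proves the theorem. Throughout, $L:=\sqrt{\log t}$.

### 3.1 MOTIVATION OF THEOREM 1

The following informal argument is not used in the proof. Suppose that rewards are tosses of a coin with unknown success probability $p$. To avoid bias, the baseline paired with $\zeta_s$ should use only the first $s-1$ tosses. Its squared error is then of order $1/s$, and these errors sum to $\log t$.

To see why later tosses cannot help, consider a coin whose success probability at time $s$ is $p+\epsilon Y_s$, where

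$$Y_s:=\sum_{j\le s}\zeta_j/j.$$

Its gradient is about $\epsilon F\log t$. But $Y_s$ converges, with $Y_\infty-Y_s$ of order $s^{-1/2}$, so the record resembles that of a fixed coin with success probability $p+\epsilon Y_\infty$. The information available to tell them apart is of order $\epsilon^2\log t$. At $\epsilon=1/L$ they cannot be reliably distinguished, although their gradients differ by an amount of order $L$.

### 3.2 THE UPPER BOUNDS

#### 3.2.1 A Limit Theorem in Logarithmic Time

Let $m$ be either $e$ or $e+\alpha$, and define

$$T_j=\sum_{i\le j}m_i,\qquad S_u=-\sum_{j\le u}\frac{\zeta_jT_{j-1}}{j}.$$

**Lemma 1.** *We have $\mathbf E[S_u^4]\le C\log^2(u+1)$. Let $P_t\to P$ within a neighbourhood, and compute $m$ from $P_t$. Under $P_t$, the finite-dimensional distributions of $(S_{\lfloor t^\tau\rfloor}/L)_{0\le\tau\le1}$ converge to those of a Brownian motion with variance $F\,\mathbf E_\pi[m^2]$ per unit time, this constant being evaluated at $P$.*

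*Proof.* Both $T$ and $S$ are martingales. Burkholder's inequality gives $\mathbf E[T_j^4]\le Cj^2$. Together with Minkowski's inequality, it then gives

$$\mathbf E[S_u^4]^{1/2}\le C\sum_{j\le u}\mathbf E[T_{j-1}^4]^{1/2}/j^2\le C\log(u+1).$$

The fourth moments of the increments of $S$ are $O(j^{-2})$, so their sum is bounded.

The conditional variance of the $j$th increment is $d_j/j$, where $d_j=f(W_j)T_{j-1}^2/j$ and $f(W_j)=\mathbf E[\zeta_j^2|W_j]$. Note that $\|d_j\|\le C$. Write $v=F\,\mathbf E_\pi[m^2]$ for the kernel in use. We claim that for $0\le i<j$,

$$\big\|\mathbf E[d_j|\mathcal F_i]-v\big\|\le C\Big(\frac ij+\frac{\log(j+1)}{\sqrt j}\Big). \tag{3}$$

Put $k=j-\lceil C'\log(j+1)\rceil$, with $C'$ large enough that $\mathbf E[f(W_j)|\mathcal F_k]=F+O(1/j)$. If $k\le i$, the bracket in (3) is bounded below by a positive constant, and the claim follows from $\|d_j\|\le C$. Otherwise, replacing $T_{j-1}$ by $T_k$ changes $d_j$ by $O(\log(j+1)/\sqrt j)$ in norm. After conditioning on $\mathcal F_k$, we may replace $f(W_j)$ by $F$ at a cost of $O(1/j)$. Finally,

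$$\mathbf E[T_k^2|\mathcal F_i]=T_i^2+(k-i)\mathbf E_\pi[m^2]+O(1),\qquad\|T_i^2\|\le Ci,$$

which proves (3).

Expanding the square, and using (3) on the cross terms,

$$\Big\|\sum_{j\le u}\frac{d_j-v}{j}\Big\|^2\le C+C\sum_{i<j\le u}\frac1{ij}\Big(\frac ij+\frac{\log(j+1)}{\sqrt j}\Big)\le C\log(u+1).$$

Hence the conditional variances of $S/L$, summed up to time $\lfloor t^\tau\rfloor$, differ from $\tau v$ by $o(1)$ in norm.

A martingale array is asymptotically Gaussian if its summed conditional variances converge in probability to a constant and the summed fourth moments of its increments tend to zero (Hall and Heyde, 1980, Chapter 3). Applying this to linear combinations of increments proves the lemma. ∎

#### 3.2.2 Unbiased Estimators

A *critic* is a sequence $a_j=a_j(A_j)$, where the function $a_j(\cdot)$ is determined by $\mathcal F_{j-1}$ and has mean zero under $\mu(\cdot|X_j,\theta)$. Given a critic, let $b_1=0$ and define

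$$b_s=\frac1{s-1}\sum_{j<s}(R_j-a_j),\qquad U_t=\frac1t\sum_{s\le t}\zeta_s\sum_{i=s}^t(R_i-b_s). \tag{4}$$

Since $b_s$ is determined before $A_s$ is drawn, (1) shows that $\mathbf E[U_t]=\nabla J_t$ in every POMDP.

**Lemma 2.** *In an ergodic POMDP, take either $m=e$ and $\epsilon_j=\|a_j-\alpha_j\|$, or $m=e+\alpha$ and $\epsilon_j=\|a_j\|$. Then*

$$\|U_t-S_t\|^2\le C\Big(1+\sum_{j\le t}\epsilon_j^2/j\Big).$$

*Proof.* By (2) and summation by parts,

$$tG_t(\bar r)=\sum_{s\le t}Z_{s-1}(e_s+\alpha_s)+\sum_{s\le t}\zeta_s\big(e_s+\alpha_s+h(W_s)\big)-Z_th(W_{t+1}).$$

The first sum is a martingale with second moment $O(t^2)$, and the other terms are $O(t)$. Thus $\|G_t(\bar r)\|\le C$.

Again by (2),

$$(s-1)(b_s-\bar r)=T_{s-1}+\sum_{j<s}(e_j+\alpha_j-m_j-a_j)+h(W_1)-h(W_s).$$

The summands in the middle term are martingale differences of norm $\epsilon_j$. It follows that $b_s-\bar r=T_{s-1}/s+\eta_s$, where $\|\eta_s\|^2\le Cs^{-2}(1+\sum_{j<s}\epsilon_j^2)$. Substituting into (4),

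$$U_t-S_t=G_t(\bar r)-\sum_{s\le t}\zeta_s\Big[\Big(1-\frac{s-1}t\Big)\eta_s-\frac{s-1}{t}\cdot\frac{T_{s-1}}s\Big].$$

The terms of the last sum are orthogonal, and the $s$th has second moment at most $C(\|\eta_s\|^2+s/t^2)$. Summing over $s$ completes the proof. ∎

#### 3.2.3 Proof of Parts (b) and (c)

For (c), use the zero critic and $m=e+\alpha$. Then every $\epsilon_j$ is zero.

For (b), take $m=e$, and use advantages as control variates in the manner of (Jiang and Li, 2016). Before step $j$, form the empirical MDP on the observations seen so far, and let $a_j(\cdot)$ be its advantage function at $X_j$. Set $a_j=0$ instead if some action is untried at some observation already seen, if the empirical chain is not ergodic, or if some empirical advantage exceeds $j$ in size. This defines a critic in every POMDP.

In an ergodic MDP, the empirical model lies in any fixed neighbourhood of the true one except with probability exponentially small in $j$. This is the usual concentration of transition frequencies in a finite ergodic chain, and it is locally uniform in the kernel. Advantages are continuous in the kernel and $|a_j|\le j$, so $\epsilon_j\to0$ locally uniformly.

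In both cases, Lemma 2 gives $\|U_t-S_t\|=o(L)$. Write $[x]_c=\operatorname{sign}(x)(|x|-c)_+$, and take

$$\hat G_t=[U_t]_{\lambda L}.$$

This never differs from the unbiased $U_t$ by more than $\lambda L$, so its worst-case bias is at most $\lambda L$. Thresholding is 1-Lipschitz, so $\hat G_t/L-[S_t/L]_\lambda\to0$ in norm. By Lemma 1, $[S_t/L]_\lambda$ converges in distribution to $[\xi]_\lambda$, with bounded fourth moments. Its variance therefore tends to $\mathcal V(F\,\mathbf E_\pi[m^2],\lambda)$. The argument applies along any sequence $P_t\to P$, which gives local uniformity. ∎

### 3.3 THE LOWER BOUND

Put $v=F\sigma_e^2$, and assume $v>0$, since otherwise there is nothing to prove. By passing to a subsequence, we may assume that the supremum of the variances in (a) is $O(L^2)$.

#### 3.3.1 A Random Environment

Let $\delta=L^{-1/2}$. For $|p|\le\delta$, define

$$P_p(w'|w,a)=P(w'|w,a)\big(1+p\,e(w,a,w')\big),$$

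where $e$ is the innovation of $P$. For large $t$ these are kernels in $\mathcal N$. Draw $p$ from the density $q(p)\propto(\delta^2-p^2)^2$ on $[-\delta,\delta]$, and then run $P_p$.

In the rest of this section, $\mathbb P$, $\mathbb E$ and $\|\cdot\|$ refer to this joint law, while $\mathbf E_p$ conditions on $p$. The histories $\mathcal F_u$ do not include $p$. Given any history, each possible pair (action, next state) has probability at least some constant $c_0>0$.

Call a process $M_0,\dots,M_t$, adapted to these histories, an *environment martingale* if

$$\mathbb E[M_u|\mathcal F_{u-1},A_u]=M_{u-1}\qquad(1\le u\le t).$$

Such a process moves only in response to the environment's transitions. We shall see that a positive one describes another POMDP.

Let $\Gamma_u$ be the quantity $U_u$ of (4), formed with the critic $a_j=\alpha(W_j,A_j)$, where $\alpha$ is the advantage of $P$. It may use the hidden states, but it does not depend on $p$. Let $S_u$ be the martingale of Lemma 1 under $P_p$, formed with the innovation $e^p$ of $P_p$. The advantages of $P$ and $P_p$ differ by $O(\delta)$, so Lemma 2 gives

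$$\|\Gamma_u-S_u\|^2\le C(1+\delta^2L^2)=O(L)\qquad(u\le t). \tag{5}$$

#### 3.3.2 Approximation by an Environment Martingale

The increments of $S$ are driven by the actions. The central step is that an environment martingale nevertheless stays close to it.

**Lemma 3.** *There is an environment martingale $N$ with $N_0=0$ and $\max_{u\le t}\|N_u-S_u\|=o(L)$.*

*Proof.* Let $\ell_i=e_i/(1+pe_i)$ be the derivative in $p$ of the log-probability of the $i$th transition. It has mean zero given $p$, $\mathcal F_{i-1}$ and $A_i$. Put

$$\Lambda_u=\frac{q'(p)}{q(p)}+\sum_{i\le u}\ell_i.$$

This is the logarithmic derivative in $p$ of the joint density of $p$ and the history. Since $q(\pm\delta)=0$, integration over $p$ gives $\mathbb E[\Lambda_u|\mathcal F_u]=0$.

With $Y_u=\sum_{j\le u}\zeta_j/j$ as before, define

$$\Psi_u=-\sum_{j\le u}\frac{\zeta_j\Lambda_{j-1}}j,\qquad\Phi_u=\sum_{i\le u}Y_i\ell_i.$$

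Then $Y_u\Lambda_u=\Phi_u-\Psi_u$. As $Y_u$ is determined by $\mathcal F_u$, we may set

$$N_u:=\mathbb E[\Psi_u|\mathcal F_u]=\mathbb E[\Phi_u|\mathcal F_u].$$

The term $Y_u\ell_u$ has mean zero given $\mathcal F_{u-1}$ and $A_u$. Moreover, $A_u$ is independent of $p$ given $\mathcal F_{u-1}$. The second expression for $N$ therefore gives

$$\mathbb E[N_u|\mathcal F_{u-1},A_u]=\mathbb E[\Phi_{u-1}|\mathcal F_{u-1},A_u]=N_{u-1}.$$

For the approximation we use the first expression. Given $p$, the differences $\ell_i-e_i^p$ are martingale differences of size $O(\delta)$, and $\|q'/q\|=O(1/\delta)$. By orthogonality,

$$\|\Psi_u-S_u\|^2\le C\sum_{j\le u}\frac{\delta^{-2}+\delta^2j}{j^2}=O(L).$$

With (5), this gives $\|\Psi_u-\Gamma_u\|=o(L)$. Since $\Gamma_u$ is determined by $\mathcal F_u$, and conditional expectation does not increase the norm, $\|N_u-\Gamma_u\|=o(L)$. Another use of (5) finishes the proof. ∎

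Let $\xi(\tau)$ be a Brownian motion with variance $v$ per unit time, and put $\xi=\xi(1)$. Lemmas 1 and 3 show that the finite-dimensional distributions of $N_{\lfloor t^\tau\rfloor}/L$ converge to those of $\xi(\tau)$, and that their squares are uniformly integrable. Hence expectations of continuous functions of at most quadratic growth converge as well.

#### 3.3.3 Using the Bound on the Bias

Put $D=\hat G_t-\Gamma_t$ and $\beta=\beta(\hat G_t)$. For each $p$, the mean of $\Gamma_t$ is the true gradient under $P_p$, so $|\mathbf E_p[D]|\le\beta=O(L)$. Also $\|\Gamma_t\|=O(L)$, and the variances of $\hat G_t$ are $O(L^2)$. Thus $\|D\|=O(L)$.

**Lemma 4.** *For every bounded Lipschitz function $\varphi\ge0$,*

$$\limsup_{t\to\infty}\ \frac1L\big|\mathbb E[D\,\varphi(N_t/L)]\big|\le\lambda\,\mathbf E[\varphi(\xi)].$$

*Proof.* We first show that every strictly positive environment martingale $M$ satisfies

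$$\big|\mathbb E[DM_t]\big|\le\beta M_0. \tag{6}$$

Build a POMDP whose states are the possible histories up to time $t$. Each history emits the observation and reward of its last state, and complete histories are absorbing. At step $u$, append $A_u$ and the state $w'$ with probability

$$\mathbb P(W_{u+1}=w'\mid\mathcal F_{u-1},A_u)\;M_u/M_{u-1}.$$

These probabilities sum to one by the definition of an environment martingale. We compute them at the given $\theta$ and then hold them fixed, so they define an ordinary finite POMDP. Its law on histories has density $M_t/M_0$ with respect to $\mathbb P$. In this POMDP, $\Gamma_t$ is unbiased by (4), and $\hat G_t$ has bias at most $\beta$. This proves (6).

Next we approximate $\varphi_t:=\varphi(N_t/L)$ by an environment martingale. Itô's formula gives

$$\varphi(\xi)=\mathbf E[\varphi(\xi)]+\int_0^1g(\tau,\xi(\tau))\,d\xi(\tau),\qquad g(\tau,x)=\mathbf E\big[\varphi'(x+\xi(1)-\xi(\tau))\big].$$

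The function $g$ is bounded, and continuous for $\tau<1$. Fix $\eta\in(0,1)$, and choose a partition $0=\tau_0<\dots<\tau_K=1$ whose left-endpoint Riemann sum is within $\eta/2$ of the integral in $L^2$. With $u_k=\lfloor t^{\tau_k}\rfloor$, put

$$M_u=\mathbf E[\varphi(\xi)]+\sum_{k<K}g\big(\tau_k,N_{u_k}/L\big)\,\frac{N_{u\wedge u_{k+1}}-N_{u\wedge u_k}}L.$$

This is an environment martingale. By the convergence stated after Lemma 3, $\|M_t-\varphi_t\|\le\eta$ for all large $t$.

It remains to make $M$ positive. Let $\nu$ be the first time $u<t$ at which some possible next action and state would give $M_{u+1}<-\sqrt\eta$, and let $\nu=t$ if there is none. This is a stopping time, and $M_{u\wedge\nu}\ge-\sqrt\eta$ for all $u$. Since $\varphi_t\ge0$, we have $M_u\ge\mathbb E[M_t-\varphi_t|\mathcal F_u]$. Doob's inequality then gives

$$c_0\,\mathbb P(\nu<t)\le\mathbb P\big(\min_uM_u<-\sqrt\eta\big)\le\eta.$$

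Now write

$$M_\nu-\varphi_t=\mathbb E[M_t-\varphi_t|\mathcal F_\nu]+\big(\mathbb E[\varphi_t|\mathcal F_\nu]-\varphi_t\big).$$

The first term has norm at most $\eta$. The second is bounded by $\sup\varphi$, and vanishes when $\nu=t$. Therefore $\|M_\nu-\varphi_t\|\le C\sqrt\eta$, with $C$ independent of $\eta$.

Applying (6) to the positive environment martingale $M_{u\wedge\nu}+2\sqrt\eta$, and then the Cauchy–Schwarz inequality, we obtain

$$|\mathbb E[D\varphi_t]|\le\beta\big(\mathbf E[\varphi(\xi)]+2\sqrt\eta\big)+C\sqrt\eta\,\|D\|.$$

Divide by $L$, let $t\to\infty$, and then let $\eta\to0$. ∎

#### 3.3.4 Proof of Part (a)

Fix $H>0$, and let

$$\psi(x)=\operatorname{sign}(x)\min\{(|x|-\lambda)_+,H\},\qquad\psi_t=\psi(N_t/L).$$

Since $\|\Gamma_t-N_t\|=o(L)$, we have $\mathbb E[\Gamma_t\psi_t]/L\to\mathbf E[\xi\psi(\xi)]$. Applying Lemma 4 to the positive and negative parts of $\psi$ gives

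$$\liminf_{t\to\infty}\frac{\mathbb E[\hat G_t\psi_t]}L\ \ge\ \mathbf E\big[(|\xi|-\lambda)|\psi(\xi)|\big]\ \ge\ \mathbf E[\psi(\xi)^2]. \tag{7}$$

We may centre $\hat G_t$ in (7). Indeed, $\mathbf E_p[\hat G_t]=O(L)$ uniformly in $p$, and $\|\psi_t-\psi(S_t/L)\|\to0$. As $\psi$ is odd, Lemma 1 gives $\mathbf E_p[\psi(S_t/L)]\to0$ uniformly for $|p|\le\delta$. Hence $\mathbb E\big[\mathbf E_p[\hat G_t]\,\psi_t\big]=o(L)$.

Finally, apply the Cauchy–Schwarz inequality to $\hat G_t-\mathbf E_p[\hat G_t]$ and $\psi_t$. Since $\|\psi_t\|^2\to\mathbf E[\psi(\xi)^2]$, (7) yields

$$\liminf_{t\to\infty}\frac1{L^2}\int Var_{P_p}[\hat G_t]\,q(p)\,dp\ \ge\ \mathbf E[\psi(\xi)^2].$$

The integral is at most the supremum over $\mathcal N$. As $H\to\infty$, the right side increases to $\mathcal V(v,\lambda)$. This completes the proof of Theorem 1. ∎

## 4 ALGORITHMS

The estimator in part (c) requires only a small change to GARB, and the change works for every discount factor. Let $H_s=1+\gamma+\dots+\gamma^{t-s}$, with $H_{t+1}=0$, and define the weights

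$$w_s=1+\gamma H_{s+1}/s.$$

Using $R_s-B_{s-1}=s(B_s-B_{s-1})$ and $H_s=1+\gamma H_{s+1}$, we find

$$w_s(R_s-B_{s-1})=R_s-H_sB_{s-1}+\gamma H_{s+1}B_s.$$

Multiplying by $Z_s^\gamma$ and summing by parts gives

$$\frac1t\sum_{s\le t}w_s(R_s-B_{s-1})Z_s^\gamma=\frac1t\sum_{s\le t}R_sZ_s^\gamma-\frac1t\sum_{s\le t}H_sB_{s-1}\zeta_s.$$

The last sum has mean zero. The left side, which we call UGARB, therefore has exactly the mean of GPOMDP for every $\gamma$, every $t$ and every POMDP. It is shown in Figure 1.

---

**UGARB: GARB with an unbiased learned baseline.**

Given:
- A POMDP, and a controller with policy $\mu$.

Algorithm parameters:
- $t$: the run length.
- $\gamma\in[0,1]$: the discount factor.

Variables (initially zero):
- $B$, $Z$, $G$: the running average, the trace and the estimate.

1. For $s=1,\dots,t$:

   (a) Observe $X_s$, draw and apply $A_s$, and receive $R_s$.

   (b) Update, in this order:

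   $Z:=\gamma Z+\zeta_s$

   $G:=G+w_s(R_s-B)Z/t$

   $B:=B+(R_s-B)/s$

2. Return $G$.

Figure 1: The UGARB algorithm.

---

At $\gamma=1$ the weight is $t/s$, and UGARB is the estimator (4) with the zero critic. It takes the form

$$U_t=\sum_{s\le t}(B_s-B_{s-1})Z_s. \tag{8}$$

Thus the trace is multiplied by the *change* in the running average.

Thresholding need not shrink towards zero. Given any preferred estimator $\tilde G_t$, such as discounted GARB, and a tolerance $\beta$, one can return

$$\tilde G_t+[U_t-\tilde G_t]_\beta. \tag{9}$$

This is always within $\beta$ of $U_t$, so its worst-case bias is at most $\beta$. It differs from $[U_t]_\beta$ by at most $2|\tilde G_t|$, so it has the same limiting variance ratio whenever $\|\tilde G_t\|=o(L)$. If also $\beta/L\to\infty$, then in every ergodic POMDP it equals $\tilde G_t$ with probability tending to one.

## 5 EXAMPLES

The following two systems can be analysed without simulation. Each has a single observation, and we assume $F>0$.

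### 5.1 A COIN

Let the rewards be independent tosses with success probability $p$, unaffected by the actions. Here $\sigma_e^2=\sigma^2=p(1-p)$, so the bounds in parts (a) and (c) agree. Equation (8) can be written as $U_t=\sum_j\zeta_j(B_t-B_{j-1})$. Orthogonality of the scores gives

$$Var[U_t]=F\Big(p^2+\sigma^2\Big(\sum_{s\le t}\frac1s-1+\frac1t\Big)\Big),$$

$$Var[G_t(b)]=F\Big(\sigma^2\,\frac{t+1}{2t}+(p-b)^2\,\frac{(t+1)(2t+1)}{6t}\Big).$$

For $F=1$ and $p=\frac12$, the variances are as follows.

| $t$ | no baseline | UGARB | known $\bar r$ |
|---|---|---|---|
| $10^2$ | 8.6 | 1.30 | 0.126 |
| $10^4$ | 834 | 2.45 | 0.125 |
| $10^6$ | 83,334 | 3.60 | 0.125 |

UGARB recovers most of the benefit of the optimal baseline. By Theorem 1, no unbiased estimator can improve its rate of growth, $Fp(1-p)\log t$, throughout an interval of coins.

### 5.2 A DELAYED VERDICT

Let $t$ be even. Consider an environment which pays nothing for $t/2$ steps, and then pays 1 at every step if $Z_{t/2}>0$, and 0 otherwise. The scores in this rule are evaluated at the given $\theta$ and held fixed. By (1) and the central limit theorem,

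$$\nabla J_t=\tfrac12\mathbf E[(Z_{t/2})_+]\sim\sqrt{Ft/(16\pi)}.$$

The means of GPOMDP and GARB are at most $\max_s\|Z_s^\gamma\|\le\sqrt{F/(1-\gamma^2)}$ in size. This is $o(\sqrt t)$ whenever $(1-\gamma)t\to\infty$, so discounting in that range has a worst-case bias of order at least $\sqrt t$.

Rule (9) lowers the worst-case bias to any prescribed order above $\sqrt{\log t}$, while leaving a discounted estimate unchanged on almost all long runs of an ergodic POMDP. Theorem 1 shows that the order $\sqrt{\log t}$ cannot be reached with a variance of $o(\log t)$.

## 6 CONCLUSION

A known average reward gives an undiscounted gradient estimate which is unbiased and has bounded variance. When the average must be learned from the same run, these two properties are incompatible in any neighbourhood of an environment with $F\sigma_e^2>0$. GARB gives up the first, and at $\gamma=1$ it loses the gradient altogether. UGARB gives up the second, and its logarithmic variance is of the best possible order among all unbiased estimators.

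Near every ergodic MDP we have determined the optimal variance, to leading order, for each worst-case bias $\lambda\sqrt{\log t}$. With hidden states we have determined its order, but the constant is only located between $\mathcal V(F\sigma_e^2,\lambda)$ and $\mathcal V(F\sigma^2,\lambda)$. Finding that constant remains open. Our lower bound concerns estimators whose bias is controlled in all POMDPs, as it is for a constant baseline, and it does not apply to those which rely on further structural assumptions about the environment.

## References

Baxter, J. and Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics*, 12:864–879.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51:1510–1533.

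Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association*, 66:807–815.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Glynn, P. W. and Olvera-Cravioto, M. (2019). Likelihood ratio gradient estimation for steady-state parameters. *Stochastic Systems*, 9. arXiv:1707.02659.

Greensmith, E., Bartlett, P. L., and Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. *Journal of Machine Learning Research*, 5:1471–1530.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, S. and Hu, Z. (2026). Baselines and score centering in policy gradient estimation. arXiv:2610.22263.

Huang, J. and Jiang, N. (2020). From importance sampling to doubly robust policy gradient. In *International Conference on Machine Learning*. arXiv:1910.09066.

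Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. In *International Conference on Machine Learning*.

Kool, W., van Hoof, H., and Welling, M. (2019). Buy 4 REINFORCE samples, get a baseline for free! In *ICLR Workshop on Deep Reinforcement Learning Meets Structured Prediction*.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30:629–636.

Weaver, L. and Tao, N. (2001). The optimal reward baseline for gradient-based reinforcement learning. In *Uncertainty in Artificial Intelligence*. arXiv:1301.2315.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256.
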